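\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf
Randomized Gathering Without Bearings or Memory\\
in Range-Only Swarms of Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when anonymous, identical, and oblivious agents in the plane can gather if they sense only the distances to neighbors within a visibility radius $V$. The model has synchronous rounds, exact ranges, private random choices, and an arbitrary fixed private frame for each agent. The graph of pairs closer than $V$ is initially connected. We give one explicit rule, independent of the swarm size, that never loses a visibility edge and makes every swarm of $n\ge3$ agents converge almost surely to a single point. The expected time after which the diameter stays at most $\varepsilon V$ is finite. If the rule's only parameter $N$ is at least $n$, this time is bounded by a polynomial, of high degree, in $N$, $\log(1/\varepsilon)$, and the logarithm of the inverse initial visibility margin. Conversely, no rule gathers two agents while keeping them connected. For every $n\ge2$, the task is also impossible for deterministic rules, and impossible if the frames are randomly redrawn in each round. The rule uses the fine digits of the current ranges as a phase. Occasional tiny moves bias this phase, and later moves convert the bias into attraction along bearings that are never measured.
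\end{abstract}

\section{Introduction}
An agent that measures only distances receives the same input whether its neighbors lie to its left or to its right. The usual remedy is to move and compare the new readings with the old ones, but an oblivious agent has no old readings. Oblivious agents with limited visibility are known to gather when they sense relative positions, and also when they sense only bearings \cite{survey}. Barel \cite{barel} points out that the range-only case is missing from this taxonomy, and shows that ranges suffice to move without losing neighbors.

We ask whether ranges also suffice to gather. Here \emph{gathering} means that, almost surely, the swarm stays connected and all agents converge to one point. The agents have no identifiers, memory, round counter, communication, or compass. As in the classical model of Suzuki and Yamashita \cite{sy}, each agent expresses its moves in a private frame that is arbitrary and never changes. The positions are therefore the only evolving state. Ranges are exact and rounds are synchronous.

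There is a natural reason to expect a negative answer. Moves in uniformly random directions make relative positions martingales, and a bounded martingale cannot converge to zero almost surely from a nonzero start. Our rule avoids this obstruction by slightly favoring a direction that rotates rapidly as a function of the measured ranges.

We prove the following in this model, for every initial configuration in which the pairs closer than $V$ form a connected graph.
\begin{itemize}
\item One randomized rule preserves every visibility edge and gathers every swarm of $n\ge3$ agents. It reaches any fixed accuracy in finite expected time (Theorems~\ref{thm:edge} and~\ref{thm:main}).
\item If the parameter $N$ of the rule is an upper bound on $n$, the expected time is polynomial in $N$ and in the logarithms of the inverse accuracy and the inverse initial margin (Theorem~\ref{thm:main}).
\end{itemize}
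We also show that no rule gathers two agents, and that both randomization and some persistence of the frames are necessary for every $n\ge2$ (Theorem~\ref{thm:no}). Thus range-only gathering of $n\ge2$ agents is solvable exactly when $n\ge3$.

The guarantees differ in scope. Safety holds for every realization of the random choices. Convergence and finite expected time need no knowledge of $n$. The polynomial bound needs $N\ge n$, and its degree is far too large for a practical performance claim.

\section{Related Work}
Ando et al.\ obtain memoryless point convergence under limited visibility from relative positions \cite{ando}. Ji and Egerstedt preserve connectivity with edge tensions that diverge at the visibility radius \cite{ji}, and our potential is of this type. Gordon et al.\ study bearing-only gathering \cite{gordon}. Bellaiche and Bruckstein prove it in continuous time \cite{bellaiche}, and Manor and Bruckstein reach a small disk in finite expected discrete time \cite{manor}. Barel et al.\ use only a backward-looking binary sensor \cite{simple}. Each of these sensors supplies directional information. Suzuki and Yamashita also separate two agents from three or more \cite{sy}, but for deterministic position-sensing agents under a semi-synchronous scheduler.

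The closest model is that of Barel \cite{barel}, who derives the safe step length $(V-d_i^{\max})/2$, where $d_i^{\max}$ is the largest measured range, and studies dispersion. Our safety argument is his. Other range-only methods use additional resources. Jiang et al.\ estimate relative positions from distances collected over an interval \cite{jiang}, and Chen et al.\ run a bearing estimator \cite{chen}. Elouasbi and Pelc bring together two agents that have labels, compasses, and clocks \cite{pelc}.

The closest mechanism is extremum seeking, in which an oscillating input extracts a gradient from scalar readings \cite{durr}. Scheinker and Krsti\'c place the reading in the phase of the oscillation \cite{scheinker}. Suttner and Sun use oscillating inputs for local distance-only stabilization of formations on a fixed graph \cite{suttner}. These laws depend explicitly on time, and the formation law assigns different frequencies to different agents. The idea that a distance can serve as cyclic memory appears in the work of Wada et al.\ on two position-sensing robots with lights \cite{wada}.

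We borrow the reading-dependent phase from this literature. The new part is to dispense with the clock and the assigned frequencies, and to obtain global convergence with deterministic safety. To our knowledge, no earlier rule gathers anonymous oblivious agents from ranges alone.

\section{Model and Motion Rule}
Normalize $V=1$. Agents $1,\dots,n$ have positions $p_i(t)\in\mathbb R^2$ and distances $d_{ij}=\|p_i-p_j\|$. The visibility graph $G(t)$ has edge set
\begin{equation}
E(t)=\{\{i,j\}:i\ne j,\ d_{ij}(t)<1\},
\end{equation}
and $N_i$ is the set of neighbors of $i$. The graph $G(0)$ is assumed connected. Unlike \cite{barel}, we discard readings equal to $1$, which would leave no safe step.

A \emph{rule} assigns, measurably, a probability distribution on $\mathbb R^2$ to each multiset of ranges. In each round, every agent independently samples $\xi_i(t)$ from the distribution assigned to $\{d_{ij}:j\in N_i\}$, and
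\begin{equation}
p_i(t+1)=p_i(t)+R_i\,\xi_i(t).
\end{equation}
The frame $R_i$ is a fixed orthogonal matrix, unknown to all agents. Reflections are allowed.

\begin{definition}
A rule \emph{gathers $n$ agents} if, for all frames and all connected initial configurations, almost surely $G(t)$ is connected for every $t$ and all $p_i(t)$ converge to a common point.
\end{definition}

Our rule has one integer parameter $N\ge N_0$, where $N_0\ge1500$ is a sufficiently large absolute constant. Let $d_i^{\max}=\max_{j\in N_i}d_{ij}$ and
\begin{equation}
\ell_i=d_i^{\max}(1-d_i^{\max}),\qquad
\lambda_i=N+\log_2(1/\ell_i).
\end{equation}
For real $\lambda\ge N$ put $h_\lambda=\lambda^{-10}$. For an integer \emph{level} $m\ge N$ put $\rho_m=2^{N-m}$ and
\begin{equation}
L_m=\rho_mh_m^{12},\qquad s_m=\rho_mh_m^{26},\qquad
\omega_m=h_m/s_m .
\end{equation}
These are a jump radius, a probe radius, and a frequency. Note that $\omega_{m+1}\ge2\omega_m$. Finally, let
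\begin{equation}
w(d)=\frac{d^2}{(1-d)^2},\qquad
\beta_{ij}=\frac{w'(d_{ij})}{w'(d_i^{\max})}\in[0,1],
\end{equation}
and write $q(\psi)=(\cos\psi,\sin\psi)^\top$, so that $q'(\psi)=(-\sin\psi,\cos\psi)^\top$.

An agent with no positive reading stays still. Every other agent $i$ performs three steps, with fresh independent random choices.
\begin{enumerate}
\item Choose the level $m=\lfloor\lambda_i+U\rfloor$, where $U$ is uniform on $[0,1)$.
\item Choose uniformly one entry $d_{ij}$ of the multiset, another entry $d_{ik}$, and a sign $\chi=\pm1$. Compute the phase
\begin{equation}
\psi=\omega_m(4d_{ij}+\chi d_{ik}).\label{eq:phase}
\end{equation}
If there is only one entry, use $\psi=4\omega_md_{ij}$.
\item Sample $Z$ uniformly from the unit disk and set
\begin{equation}
\xi_i=\begin{cases}
0&\text{(rest)},\\
s_m\bigl(Z+q(\psi)\bigr)&\text{(probe)},\\
L_m\bigl(Z+h_m^3\beta_{ij}\,q'(\psi)\bigr)&\text{(jump)},
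\end{cases}\label{eq:rule}
\end{equation}
with probabilities $\frac12$, $h_m^3$, and $\frac12-h_m^3$, respectively.
\end{enumerate}
The indices $j,k$ only name entries within the current round.

We call $c=(i,m,j,k,\chi)$ a \emph{channel} of agent $i$, omitting $k$ and $\chi$ if $i$ has one neighbor. Its phase $\psi_c$ and its selection probability $\pi_c$ are functions of the configuration. Level $m$ has probability $\max\{0,1-|\lambda_i-m|\}$, which is Lipschitz in $\lambda_i$. Every selected level satisfies $\ell_i/2\le\rho_m\le2\ell_i$.

\subsection{Information Use and Design Rationale}
The following heuristic motivates the rule and is not used in the proofs. Suppose that earlier jumps have made $\psi$ uniform modulo $2\pi$. A probe changes it by about $s_m\langle\nabla_i\psi,R_i(Z+q(\psi))\rangle$. Since $q''=-q$, the mean of $R_iq'(\psi)$ after the probe is about $-\frac12s_m\nabla_i\psi$. If the agent next happens to jump on the same channel, it therefore tends to decrease $\psi$. The sign $\chi$ averages out, which leaves attraction toward $j$. The agent never knows that it has probed.

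The second range in \eqref{eq:phase} breaks symmetry. Without it, the endpoints of an edge could share a phase and respond to each other's probes. The weights $\beta_{ij}$ combine the attractions into a gradient. The scale $\ell_i$ shortens the moves both near the visibility boundary and near the gathering point.

\section{Safety and Structural Guarantees}
Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $n$, $N$, or $N_0$. Since $N\ge1500$, for $N\le\lambda\le\lambda'$ and $0\le a\le33$ we have
\begin{equation}
h_{\lambda'}^a\le h_\lambda^a\le2^{(\lambda'-\lambda)/3}h_{\lambda'}^a.
\label{eq:h}
\end{equation}
Hence every move of agent $i$ has length at most
\begin{equation}
\delta_i=4\ell_ih_{\lambda_i}^{12}\le\ell_i/4.\label{eq:delta}
\end{equation}

\begin{theorem}[Edge preservation]\label{thm:edge}
Under rule \eqref{eq:rule}, every edge retains at least half of its margin $1-d_{ij}$ in each round. In particular, $E(t)\subseteq E(t+1)$.
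\end{theorem}
\begin{proof}
By \eqref{eq:delta}, each endpoint moves by at most $(1-d_{ij})/4$. Apply the triangle inequality.
\end{proof}

\begin{theorem}[Obstructions]\label{thm:no}
(a) No rule gathers two agents, even if their frames are equal.
(b) No deterministic rule gathers $n\ge2$ agents.
(c) If each frame is replaced by an independent uniform rotation in every round, no rule gathers $n\ge2$ agents.
\end{theorem}
\begin{proof}
For (a) and (c), let $X_t=p_2(t)-p_1(t)$ with $X_0\ne0$. In (a), the agents have the same input, so their displacements are conditionally independent and identically distributed. In (c), the displacements are conditionally independent and symmetric. In both cases $X_{t+1}-X_t$ is symmetric given the past. Connectivity gives $\|X_t\|\le n$, so $X_t$ is a bounded martingale. If $X_t\to0$ almost surely, bounded convergence gives $X_0=0$, a contradiction.

For (b), place agents with equal frames at the vertices of a regular $n$-gon of diameter less than $1$. They all have the same input, so the polygon only translates.
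\end{proof}

From now on the agents follow \eqref{eq:rule}, $n\ge3$, and the configuration is connected and not a single point. Let $d_*$ be the length of the longest edge, and define
\begin{equation}
\begin{gathered}
\ell_*=d_*(1-d_*),\qquad K=N+\log_2(1/\ell_*),\\
\Phi=\sum_{\{i,j\}\in E}w(d_{ij}).
\end{gathered}
\end{equation}
Abbreviate $w_*=w(d_*)$, $w_i=w(d_i^{\max})$, and $w_i'=w'(d_i^{\max})$. Then $w_*\le\Phi\le n^2w_*$. Let $u_{ij}=(p_i-p_j)/d_{ij}$, with $u_{ij}=0$ for coincident agents. With $F_{ij}=w'(d_{ij})u_{ij}$, we have $\nabla_i\Phi=\sum_{j\in N_i}F_{ij}$. For $\ell=d(1-d)$,
\begin{equation}
w=\frac{d^4}{\ell^2},\qquad w'=\frac{2w}{\ell},\qquad
\frac{w''}{w'}=\frac{1+2d}{\ell}.\label{eq:w}
\end{equation}

\begin{lemma}[Comparison of scales]\label{lem:scales}
(a) If $d_*<1/2$, then $G$ is complete.
(b) Every agent has $\ell_i\ge\ell_*/2$.
(c) If $j\in N_i$, then $\ell_j\le4\ell_i(1-d_{ij})/(1-d_i^{\max})$.
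\end{lemma}
\begin{proof}
In (a), the ends of every two-edge path are adjacent, and $G$ is connected.

If $d_i^{\max}\ge1/2$, then $\ell_i\ge\ell_*$. Also $\ell_j\le1-d_{ij}$ and $1-d_i^{\max}\le2\ell_i$, which gives (c).

Suppose that $d_i^{\max}<1/2$, so $d_i^{\max}\le2\ell_i$. If a neighbor $j$ sees an agent $k\ne i$ that $i$ does not see, then $1-d_{jk}\le d_{ij}\le2\ell_i$. Hence both $\ell_j$ and $\ell_*$ are at most $2\ell_i$. If $j$ sees no such agent, then $\ell_j\le d_j^{\max}\le2d_i^{\max}\le4\ell_i$. This proves (c), and it proves (b) unless $i$ sees everyone. In that case $d_*/2\le d_i^{\max}\le d_*$, which also gives (b).
\end{proof}

The next lemma is the step that fails for two agents. Call a sum $\theta=\sum_ea_ed_e$ over edges \emph{$g$-regular at agent $v$} if two conditions hold. First, $\sum_e|a_e|\le10g$. Second, some edge $e$ at $v$ satisfies
\begin{equation}
|a_e|-\sum_{e'\ni v,\ e'\ne e}|a_{e'}|\ge g.
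\end{equation}
The phase of a channel $(i,m,j,k,\chi)$ is $\omega_m$-regular at each of $i$, $j$, and $k$.

\begin{lemma}[No resonance]\label{lem:gap}
Let $c\ne c'$ be channels with frequencies $\omega$ and $\omega'$. Each of $\psi_c+\psi_{c'}$ and $\psi_c-\psi_{c'}$ is $\max\{\omega,\omega'\}$-regular at some agent.
\end{lemma}
\begin{proof}
Assume $\omega\ge\omega'$, and let $\theta=\psi_c\pm\psi_{c'}$. The first condition is clear. Primes denote the entries of $c'$.

Suppose $i=i'$. Then $\theta$ is supported on a star centered at $i$, so it suffices to find one coefficient of modulus at least $\omega$ and take the outer end of its edge. If $\omega'\le\omega/2$, the coefficient of $d_{ij}$ is at least $2\omega$. If $\omega'=\omega$, all coefficients are integer multiples of $\omega$. They are not all zero, because distinct channels of $i$ have distinct coefficient vectors, each with a positive dominant entry.

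Suppose $i\ne i'$. At agent $i$, the phase $\psi_{c'}$ contributes only to the edge $\{i,i'\}$. If this contribution has modulus at most $2\omega$, then $\theta$ is regular at $i$, since $4\omega-\omega-2\omega=\omega$. Otherwise $\omega'=\omega$ and $j'=i$. Exchanging the channels, either $\theta$ is regular at $i'$ or also $j=i'$. In this last case the coefficient of $d_{ii'}$ is $0$ or $8\omega$. Because $G$ is connected and $n\ge3$, one of $i,i'$ has a second neighbor. At that agent exactly one further coefficient is nonzero, and its modulus is $\omega$. Thus $\theta$ is regular there.
\end{proof}

\begin{lemma}[Oscillatory averages]\label{lem:osc}
Let $\theta$ be $g$-regular at $v$. Fix all positions except $p_v$, and let $p_v$ be uniform on a disk of radius $r$. If $b$ is the constant $1$ or a coordinate of some $u_{ij}$, then
\begin{equation}
\bigl|\E[b\,e^{\ii\theta}]\bigr|=O\bigl(1/(gr)\bigr).
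\end{equation}
\end{lemma}

This is a form of van der Corput's first-derivative estimate \cite{stein}. Appendix~A gives a direct proof.

\section{Stochastic Contraction}
We show that $\Phi$ contracts in expectation over a block of rounds, as long as no new edge appears. Fix a starting configuration with $K\ge n$. In this section $G,d_*,\ell_*,w_*$, and $K$ refer to that configuration, and a superscript $\circ$ marks other starting values. Put
\begin{equation}
h=K^{-10},\qquad B=\lceil h^{-6}\rceil,\qquad \eta=h^{15}\ell_* .
\end{equation}
We often use $n^9h\le1/K\le1/N_0$.

Let $\zeta$ be the first time at which $G(t)\ne G$. The \emph{block} ends at time $B\wedge\zeta$. A step is \emph{admissible} if each agent $i$ moves by at most $\delta_i$. A \emph{block configuration} is a possible value of $p(t)$ with $t\le B$ and $t<\zeta$, or the result of one admissible step from such a value. At block configurations, all quantities, including the rule, are computed with the graph $G$. Agent $i$ is \emph{leading} if $\ell_i^\circ\le h^{-3}\ell_*$.

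\begin{lemma}[Slow variation]\label{lem:slow}
The following hold at every block configuration.
\begin{enumerate}
\item[(a)] Every agent has $\lambda_i\le K+2$, and every edge has length at most $2d_*$.
\item[(b)] If $i$ is leading, then $|\lambda_i-\lambda_i^\circ|=O(h^6)$ and $\|F_{ij}-F_{ij}^\circ\|=O(h^6)(w_i')^\circ$ for all $j\in N_i$.
\item[(c)] For $0\le a\le33$, $w_ih_{\lambda_i}^a=O(h^aw_*)$. If $i$ is not leading, the bound is $O(h^{a+5}w_*)$.
\item[(d)] $\Phi=(1+O(n^2h^6))\Phi^\circ$.
\end{enumerate}
Moreover, in each round of the block,
\begin{equation}
\Delta\Phi=\sum_i\langle\nabla_i\Phi,\Delta p_i\rangle+O(n^2h^{24}w_*).
\label{eq:taylor}
\end{equation}
\end{lemma}

The proof is deterministic and appears in Appendix~B. By (a), every selected level is at most $K+3$, and every jump radius is $\Omega(h^{12}\ell_*)$. Shifting each agent by at most $\eta$ is therefore an admissible step.

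The next two lemmas assume that a new edge is unlikely:
\begin{equation}
\Pr(\zeta\le B)\le h^5.\label{eq:rare}
\end{equation}
Let $\mu_t(\cdot)=\Pr(p(t)\in\cdot,\ t<\zeta)$, and let $P$ be the one-round transition kernel. Under \eqref{eq:rare}, $\mu_t$ has mass at least $1-h^5$, and $\|\mu_{t+1}-\mu_tP\|\le h^5$ in total variation norm. Define the local average
\begin{equation}
Af(p)=\E f(p+Y),
\end{equation}
where $Y_1,\dots,Y_n$ are independent and uniform on the disk of radius $\eta$ about the origin.

\begin{lemma}[Local uniformity]\label{lem:uniform}
Assume \eqref{eq:rare} and $K\le t\le B$. If $\|f\|\le1$ on block configurations, then
\begin{equation}
\int f\,d\mu_t=\int Af\,d\mu_t+O(h^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf S$ translate one agent $v$ by a fixed vector of length at most $\eta$, and put $D_t=\|\mu_t-\mathsf S\mu_t\|$. Split $P=P_0+P_1$ according to whether $v$ rests or moves. Each part has mass $1/2$.

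Given its channel and its type of move, a moving agent lands uniformly on a disk. A shift by $\eta$ changes the uniform law on a disk of radius $r$ by $O(\eta/r)$. For jumps this is $O(h^3)$. It is also $O(h^3)$ for probes of level $m<K/2$, whose radius is at least $2^{K/2}h^{26}\ell_*$. The remaining probes have total probability $O(h^3)$. Hence
\begin{equation}
\|\mu_tP_1-\mathsf S(\mu_tP_1)\|=O(h^3).
\end{equation}

Next compare the displacement laws of an agent $i$ at $p$ and at $\mathsf Sp$. By \eqref{eq:w} and the monotonicity of $w''$, both $\lambda_i$ and the $\beta_{ij}$ change by $O(\eta/\ell_i)=O(h^{15})$. So the channel distribution changes by $O(h^{15})$. Given a level $m\ge K/2$, both laws are within $O(h^3)$ of the equal mixture of $0$ and $L_mZ$. Given a channel of level $m<K/2$, the phase changes by at most
\[
5\omega_m\eta\le5\cdot2^{-K/2}K^{250}=O(h^3).
\]
The center of each displacement disk then moves by an $O(h^3)$ fraction of its radius. In all cases the two laws differ by $O(h^3)$. Agents move independently, so
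\begin{equation}
\|(\mathsf S\mu_t)P_0-\mathsf S(\mu_tP_0)\|=O(nh^3).
\end{equation}

Since $\|(\mu_t-\mathsf S\mu_t)P_0\|\le D_t/2$, these estimates give $D_{t+1}\le D_t/2+O(nh^3)$. Thus $D_t=O(nh^3)$ for $t\ge K$. By the triangle inequality, shifting all agents changes $\mu_t$ by $O(n^2h^3)=O(h^2)$. Averaging over $Y$ proves the claim.
\end{proof}

We now show that the preferred jump direction carries the unmeasured bearing. For a channel $c=(i,m,j,k,\chi)$, let $f_c=R_iq'(\psi_c)$, and let $\bar f_c$ be its average over the two signs $\chi$. Let $S=\{i,j,k\}$. If $i$ has one neighbor, set $\bar f_c=f_c$ and $S=\{i,j\}$.

\begin{lemma}[Bearing response]\label{lem:response}
Assume \eqref{eq:rare}. Let $c$ be a channel of a leading agent $i$ with $\pi_c^\circ>0$. For $2\lceil K\rceil\le t\le B$,
\begin{equation}
\beta_{ij}^\circ\int\bar f_c\,d\mu_t
=-\frac{4\pi_c^\circ h_m^4}{2^{|S|}-1}\,
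\beta_{ij}^\circ u_{ij}^\circ+O(h^5).
\label{eq:response}
\end{equation}
\end{lemma}
\begin{proof}
Since $i$ is leading, $\rho_m\le2h^{-3}\ell_*$ and $h_m=\Theta(h)$. Therefore
\begin{equation}
\omega_m=\Omega(h^{-22}/\ell_*),\qquad
\omega_m\eta=\Omega(h^{-7}).\label{eq:freq}
\end{equation}
Call a probe of level $m'$ \emph{short} if $\rho_{m'}\le h^{-9}\ell_*$, and \emph{long} otherwise. A long probe has radius at least $h^{17}\ell_*$. A short probe has $m'\ge K-90\log_2K\ge K/2$, so
\begin{equation}
h_{m'}=\Theta(h),\qquad s_{m'}/\eta=O(h^2).\label{eq:short}
\end{equation}

\emph{Step 1: one round.}
The function $f_c$ depends only on the agents in $S$. Suppose that one of them jumps or makes a long probe. Condition on all random choices except that agent's $Z$. By Lemma~\ref{lem:osc} and \eqref{eq:freq}, the conditional mean of $f_c$ after the round is $O(h^5)$. Two or more short probes in $S$ have probability $O(h^6)$. In the remaining cases all agents of $S$ rest, or one makes a short probe and the others rest. Hence
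\begin{equation}
Pf_c=2^{-|S|}f_c+2^{1-|S|}\sum_{v\in S}Q_v+O(h^5),
\label{eq:oneround}
\end{equation}
where
\[
Q_v(p)=\sum_{c'}\pi_{c'}(p)\,h_{m'}^3\,\E_Zf_c(T_{c',Z}\,p).
\]
The sum is over the channels $c'$ of $v$ whose probes are short, and $T_{c',Z}$ applies the probe to $p_v$. Since $Q_v=O(h^3)$, Lemma~\ref{lem:uniform} gives, for $t\ge K$,
\begin{equation}
\int Q_v\,d\mu_t=\int AQ_v\,d\mu_t+O(h^5).\label{eq:smooth}
\end{equation}

\emph{Step 2: the effect of a short probe.}
Fix $c'$, $Z$, and all positions except $y=p_v$. The probe is the map
\[
Ty=y+s_{m'}R_v\bigl(Z+q(\psi_{c'}(y))\bigr).
\]
Its displacement has length at most $2s_{m'}$ and Lipschitz constant at most $5h_{m'}<1/2$. So $T$ is a bi-Lipschitz bijection of the plane. Almost everywhere, its Jacobian is $1+\gamma+O(h^2)$, where
\begin{equation}
\gamma=h_{m'}\bigl\langle R_vq'(\psi_{c'}),\,
4u_{vj'}+\chi'u_{vk'}\bigr\rangle.\label{eq:gamma}
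\end{equation}
The last term is absent if $v$ has one neighbor.

Let $D$ be a disk of radius $\eta$. The probe changes $\psi_{c'}$ by $O(h)$. It changes the unit vector from a fixed point $z$ to $y$ by at most $4s_{m'}/\|y-z\|$, whose mean over $D$ is at most $8s_{m'}/\eta$. By \eqref{eq:short}, the mean of $|\gamma\circ T-\gamma|$ over $D$ is thus $O(h^2)$. Also, $T(D)$ and $D$ differ in area $O(s_{m'}\eta)=O(h^2|D|)$. Changing variables gives
\begin{align*}
\int_Df_c\circ T
&=\int_D\bigl((1-\gamma)f_c\bigr)\circ T\,\det\nabla T+O(h^2|D|)\\
&=\int_D(1-\gamma)f_c+O(h^2|D|).
\end{align*}
Averaging over the other agents, we obtain
\begin{equation}
A(f_c\circ T)=Af_c-A(\gamma f_c)+O(h^2).\label{eq:jac}
\end{equation}

\emph{Step 3: only the matching channel contributes.}
By Lemma~\ref{lem:osc} and \eqref{eq:freq}, $Af_c=O(h^7)$. Each coordinate of $\gamma f_c$ is a combination of $O(1)$ terms $b\,e^{\pm\ii(\psi_c\pm\psi_{c'})}$ with constant coefficients of size $O(h)$. Here $b$ is a coordinate of a unit vector in \eqref{eq:gamma}. If $c'\ne c$, average each term first over the agent supplied by Lemma~\ref{lem:gap}. Lemma~\ref{lem:osc} gives $A(\gamma f_c)=O(h^8)$.

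If $c'=c$, then $v=i$. The matrix $q'(\psi_c)q'(\psi_c)^\top$ equals $I/2$ plus constant multiples of $e^{\pm2\ii\psi_c}$. Lemma~\ref{lem:osc} removes the latter terms, and $R_iR_i^\top=I$. Thus
\[
A(\gamma f_c)=\tfrac12h_mA(4u_{ij}+\chi u_{ik})+O(h^8).
\]
The shift $Y$ changes the channel distribution by $O(h^{15})$, so we may take $\pi_{c'}$ outside $A$. Summing \eqref{eq:jac} with the weights $\pi_{c'}h_{m'}^3$ yields
\begin{equation}
\sum_{v\in S}AQ_v
=-\tfrac12\pi_ch_m^4A(4u_{ij}+\chi u_{ik})+O(h^5).
\label{eq:signal}
\end{equation}

\emph{Step 4: the recursion.}
Averaging over $\chi$ cancels $u_{ik}$. Lemma~\ref{lem:slow}(b) gives $\pi_c=\pi_c^\circ+O(h^6)$ and
\[
\beta_{ij}^\circ\|u_{ij}-u_{ij}^\circ\|
\le2\|F_{ij}-F_{ij}^\circ\|/(w_i')^\circ=O(h^6).
\]
Let $a_t$ be the left side of \eqref{eq:response}. Equations \eqref{eq:oneround}, \eqref{eq:smooth}, and \eqref{eq:signal} show that, for $K\le t<B$,
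\[
a_{t+1}=2^{-|S|}a_t
-2^{2-|S|}\pi_c^\circ h_m^4\beta_{ij}^\circ u_{ij}^\circ+O(h^5).
\]
Since $\|a_t\|\le1$ and $4^{-K}=O(h^5)$, iterating $\lceil K\rceil$ times proves \eqref{eq:response}.
\end{proof}

\begin{proposition}[Negative drift]\label{prop:drift}
If $n\ge3$ and $K\ge n$, then
\begin{equation}
\E\bigl[\Phi(p(B));\ \zeta>B\bigr]\le(1-K^{-140})\,\Phi^\circ.
\label{eq:drift}
\end{equation}
\end{proposition}
\begin{proof}
If \eqref{eq:rare} fails, Lemma~\ref{lem:slow}(d) bounds the left side by $(1-h^5)(1+O(n^2h^6))\Phi^\circ$, which suffices. So assume \eqref{eq:rare}. With $\Phi$ computed on $G$, the left side is at most
\[
\E\,\Phi(p(B\wedge\zeta))=\Phi^\circ+\sum_{t<B}\Delta_t,
\]
where $\Delta_t=\int(P\Phi-\Phi)\,d\mu_t$.

At a given configuration, jumps contribute
\[
J_i=\sum_c\pi_c\bigl(\tfrac12-h_m^3\bigr)L_mh_m^3\beta_{ij}\bar f_c
=O(\ell_ih_{\lambda_i}^{15})
\]
to the mean displacement of $i$, where $c$ ranges over the channels of $i$. Probes contribute $O(\ell_ih_{\lambda_i}^{29})$. Also $\|\nabla_i\Phi\|\le nw_i'=2nw_i/\ell_i$. Hence \eqref{eq:taylor} and Lemma~\ref{lem:slow}(c) give $\Delta_t=O(n^2h^{15}w_*)$ for all $t<B$, and more precisely
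\[
\Delta_t=\sum_{i\text{ leading}}\int\langle\nabla_i\Phi,J_i\rangle\,d\mu_t
+O(n^2h^{20}w_*).
\]
By Lemma~\ref{lem:slow}(b), replacing $\nabla_i\Phi$, $\pi_c$, and $\beta_{ij}$ by their starting values changes this sum by $O(n^2h^{21}w_*)$. For the rest of the proof we use starting values and omit the superscripts.

Let $t\ge2\lceil K\rceil$ and insert \eqref{eq:response}. The probability $\pi_c$ does not depend on $j$, $k$, or $\chi$. So the main terms for agent $i$ add up to a negative multiple of $\sum_j\beta_{ij}u_{ij}=\nabla_i\Phi/w_i'$. For fixed $j$, the sum of $\pi_c^2$ over $m,k,\chi$ is at least $1/(4n^3)$, since at most two levels have positive probability. Therefore
\begin{equation}
\Delta_t=-h^{19}\sum_{i\text{ leading}}
\kappa_i\ell_i\frac{\|\nabla_i\Phi\|^2}{w_i'}+O(n^2h^{20}w_*),
\label{eq:work}
\end{equation}
where every $\kappa_i=\Omega(n^{-3})$ is positive.

It remains to find one large term. We have
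\[
\sum_i\langle\nabla_i\Phi,p_i-p_1\rangle
=\sum_{e\in E}d_ew'(d_e)\ge d_*w'(d_*),
\]
and connectivity gives $\|p_i-p_1\|\le nd_*$. Some agent thus has $\|\nabla_i\Phi\|\ge w'(d_*)/n^2$, and hence $w_i'\ge w'(d_*)/n^3$. Since $w'=2d^4/\ell^3$ and $d_i^{\max}\le d_*$, this agent has $\ell_i\le n\ell_*$ and is leading. It also has $\ell_i\ge\ell_*/2$ and $w_i'\le w'(d_*)$. Its summand in \eqref{eq:work} is therefore $\Omega(n^{-7}w_*)$.

Because $n^9h\le1/N_0$, we conclude that $-\Delta_t=\Omega(n^{-7}h^{19}w_*)$ for $2\lceil K\rceil\le t<B$. These rounds decrease the expectation by $\Omega(n^{-7}h^{13}w_*)$. The earlier rounds add only $O(Kn^2h^{15}w_*)$. Since $w_*\ge\Phi^\circ/n^2$, the net decrease is $\Omega(n^{-9}h^{13})\Phi^\circ$. For large $N_0$ this is at least $h^{14}\Phi^\circ$.
\end{proof}

\section{Almost-Sure Gathering}
Two issues remain. A new edge adds a possibly large term to $\Phi$. Also, Proposition~\ref{prop:drift} needs $K\ge n$, which can fail when $n>N$. In this section $d_*$, $K$, and $\Phi$ refer to the current configuration and its actual graph.

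\begin{lemma}[Cost of new edges]\label{lem:new}
Let $M\ge\max\{n,N\}$, and suppose that $K\le M+2$. If $\Phi^+$ is the potential after one round, then
\begin{equation}
\E\bigl[(\Phi^+)^{1/4};\ \text{an edge is added}\bigr]
\le M^{133}\,\Phi^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $G$ is not complete. Then $d_*\ge1/2$ and $\Phi\ge\ell_*^{-2}/16$. By Theorem~\ref{thm:edge}, each old edge has $w\le4\ell_*^{-2}\le64\Phi$ after the round.

By Lemma~\ref{lem:scales}(b), every landing disk has radius at least some $r=\Omega(M^{-260}\ell_*)$. A nonadjacent pair can become adjacent only if one of its agents moves. Condition on all choices except that agent's $Z$, and let $d$ be the new distance. A circle meets a disk of radius $r$ in length at most $2\pi r$, so $\Pr(1-x<d<1)\le2x/r$. Since $w(d)^{1/4}\le(1-d)^{-1/2}$,
\[
\E[w(d)^{1/4};d<1]\le\int_0^\infty\min\Bigl\{1,\frac{2}{ry^2}\Bigr\}dy
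=O(r^{-1/2}).
\]
This is $O(M^{130}\Phi^{1/4})$. The fourth root is subadditive, so summing over at most $M^2$ pairs proves the claim.
\end{proof}

Fix an integer $M\ge C_0(N+n^3)$, where $C_0$ is a large absolute constant. An \emph{excursion} runs successive blocks for as long as $n\le K\le M$ at the start of a block. It \emph{fails} if it uses more than $M^{142}$ blocks, or if it ends with $K>M$ and $d_*\ge1/2$. An excursion that does not fail takes at most $2M^{202}$ rounds. It ends either with $K<n$ or, by Lemma~\ref{lem:scales}(a), with diameter at most $2^{1+N-M}$.

\begin{lemma}[Excursions]\label{lem:exc}
An excursion that starts with potential $\Phi_0$ fails with probability at most $2^{-M/3}\Phi_0^{1/4}$.
\end{lemma}
\begin{proof}
Let $\nu$ be the number of nonadjacent pairs, and put
\[
W=M^{400\nu}\Phi^{1/4}.
\]
A block has at most $2M^{60}$ rounds. Before time $\zeta$, Lemma~\ref{lem:slow} gives $K\le M+2$ and $\Phi\le2\Phi^\circ$. Lemma~\ref{lem:new} then gives
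\[
\E[\Phi(p(\zeta))^{1/4};\ \zeta\le B]\le M^{194}(\Phi^\circ)^{1/4}.
\]
On this event $\nu$ decreases. On its complement we use \eqref{eq:drift} and Jensen's inequality. Each block thus multiplies $W$, in conditional expectation, by at most
\[
(1-M^{-140})^{1/4}+M^{-206}\le1-M^{-140}/5.
\]
While the excursion continues, $W\ge\ell_*^{1/2}\ge2^{-M/2}$. If it ends with $K>M$ and $d_*\ge1/2$, then $W\ge2^{(M-N)/2-1}$. Markov's inequality and optional stopping bound the failure probability by
\[
\bigl(2^{M/2}e^{-M^2/5}+2^{1-(M-N)/2}\bigr)M^{200n^2}\Phi_0^{1/4}.
\]
For large $C_0$, this is at most $2^{-M/3}\Phi_0^{1/4}$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:stay}
Let $0<r\le2^{-n}$, and run successive blocks from a configuration of diameter $d<1/2$. With probability at least $1-4n^2d^2/r^2$, every block starts with $d_*\le r$ and the diameter never exceeds $2r$.
\end{lemma}
\begin{proof}
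The graph is complete, so no edge can be added and $d_*$ is the diameter. If $d_*\le r$, then $K\ge n$. By Proposition~\ref{prop:drift}, the values of $\Phi$ at block starts form a nonnegative supermartingale until $d_*>r$. Initially $\Phi\le4n^2d^2$, whereas $d_*>r$ implies $\Phi>r^2$. Apply the maximal inequality, and use Lemma~\ref{lem:slow}(a) within blocks.
\end{proof}

Let $\diam(t)=\max_{i,j}d_{ij}(t)$, and let $\sigma=1-d_*(0)>0$ be the initial margin. Define
\begin{equation}
\tau_\varepsilon=\inf\{t:\diam(s)\le\varepsilon\text{ for all }s\ge t\}.
\end{equation}

\begin{theorem}[Range-only gathering]\label{thm:main}
There are absolute constants $N_0$ and $C$ with the following property. For every integer $N\ge N_0$ and every $n\ge3$, rule \eqref{eq:rule} gathers $n$ agents. For all frames, all connected initial configurations, and all $\varepsilon\in(0,1)$,
\begin{equation}
\E[\tau_\varepsilon]\le
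C\Bigl(N+n^3+\log_2\frac1{\sigma\varepsilon}\Bigr)^{204}+C_n.
\label{eq:time}
\end{equation}
The constant $C_n<\infty$ depends only on $n$ and can be omitted if $n\le N$.
\end{theorem}
\begin{proof}
Coincident agents never move, so assume $d_*(0)>0$. Let $M$ be any integer with
\[
M\ge M_0=C_0\bigl(N+n^3+\log_2(1/(\sigma\varepsilon))\bigr).
\]
Start an excursion at time $0$. Since $\Phi\le n^2/\sigma^2$ initially, it fails with probability at most $2^{-M/4}$.

Suppose that an excursion ends with diameter at most $2^{1+N-M}$. Lemma~\ref{lem:stay}, with $r=2^{-n}\varepsilon$, shows that the diameter then stays at most $\varepsilon$ forever, except with probability at most $2^{-M}$.

\emph{The case $n\le N$.}
Here $K>n$ always. Hence
\[
\Pr(\tau_\varepsilon>2M^{202})\le2^{1-M/4}\qquad(M\ge M_0).
\]
Summing these tail bounds gives \eqref{eq:time} without $C_n$.

\emph{The case $n>N$.}
Whenever an excursion ends with $K<n$, we observe a \emph{trial} and then start another excursion. Trials, like blocks, are only a division of time in the analysis. Put $d_0=2^{-n}/(4n)$. A trial stops when an edge is added, when $d_*\le d_0$, or after $H$ rounds. We claim that, for a suitable $H=H(n)$, one of the first two outcomes has probability at least some $\alpha=\alpha(n)>0$.

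A trial starts with $d_*\le1-2^{-n}$. While $d_0\le d_*\le1-2^{-n}$, Lemma~\ref{lem:scales}(b) places all jump radii in an interval $[r_0,1]$ with $r_0=r_0(n)>0$. Each agent jumps with probability at least $1/4$, and its landing disk contains the disk of radius $r_0/2$ about its position. Put $\kappa=r_0/(4n)$. With probability bounded below in terms of $n$, every agent $i$ lands within $\kappa d_0/4$ of $p_i+\kappa(p_1-p_i)$. Such a round either adds an edge or decreases $d_*$ by at least $\kappa d_0/2$. This proves the claim with $H=\lceil2/(\kappa d_0)\rceil$.

Suppose that a trial reaches $d_*\le d_0$. By Lemma~\ref{lem:stay} with $r=2^{-n}$, there is no further trial with probability at least $3/4$. Thus, given the past, each trial adds an edge or is the last trial with probability at least $\alpha/2$. At most $n^2$ trials add an edge. The probability of more than $M$ trials is therefore at most
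\[
\Pr\bigl(\operatorname{Bin}(M,\alpha/2)\le n^2\bigr).
\]

By \eqref{eq:onestep} in Appendix~B, each $\lambda_i$ changes by less than $1$ per round until an edge is added. During that part of a trial, $K\le n+H+1$, so $\Phi\le n^2\ell_*^{-2}$ is bounded in terms of $n$. For $M\ge n+H$, Lemma~\ref{lem:new} shows that the conditional mean of $\Phi^{1/4}$ at the end of the trial is at most $C'(n)M^{133}$. By Lemma~\ref{lem:exc}, the next excursion fails with probability at most $2^{-M/4}$, provided that $M$ exceeds some $M_1(n)\ge n+H$.

In total, $M$ trials and $M+1$ excursions without failure take at most $M^{204}$ rounds. A union bound gives
\[
\Pr(\tau_\varepsilon>M^{204})\le C''(n)\,e^{-M/C''(n)}
\]
for all $M\ge\max\{M_0,M_1(n)\}$. Summation gives \eqref{eq:time}.

\emph{Convergence.}
Connectivity follows from Theorem~\ref{thm:edge}. We have
\[
\sum_{t\ge0}\diam(t)\le n\tau_{1/2}+\sum_{a\ge1}2^{-a}\tau_{2^{-a-1}},
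\]
and the right side has finite expectation by \eqref{eq:time}. By \eqref{eq:delta}, no move is longer than the current diameter. Almost surely, every trajectory thus has finite length and the diameter tends to zero. All agents converge to the same point.
\end{proof}

\begin{corollary}[Solvability]
For $n\ge2$, a rule that gathers $n$ agents exists if and only if $n\ge3$. A single rule works for all $n\ge3$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:no}(a) with Theorem~\ref{thm:main} for $N=N_0$.
\end{proof}

\section{Discussion and Limitations}
The result concerns what range measurements make possible. Its proof is entirely analytical, and we report no experiments.

\subsection{Interpretation of the Frame Assumption}
A fixed frame records nothing about the execution and gives no agreement between agents. It only ensures that the same command produces the same displacement in different rounds. The dispersion rule of \cite{barel} is isotropic, so it behaves identically with fixed or redrawn frames. Theorems~\ref{thm:no}(c) and~\ref{thm:main} show that this distinction decides whether three or more agents can gather.

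\subsection{Limitations of the Time Bound}
The exponents were chosen to separate error terms and have not been optimized. When $n>N$, the constant $C_n$ comes from waiting for a favorable sequence of jumps, and we do not bound it polynomially. Whether one rule achieves polynomial expected time for all $n\ge3$ remains open. We prove convergence to a point, and do not claim an exact meeting in finite time.

\subsection{Scope}
The phase depends on very fine digits of the ranges. The analysis does not cover measurement noise, actuation error, asynchrony, or collisions. The accuracy attainable with a sensor of fixed resolution is a natural next question.

\section{Conclusion}
With exact ranges, synchronous rounds, private randomness, and fixed private frames, every connected swarm of at least three anonymous oblivious agents can converge to a point without losing a visibility edge. Two agents cannot. The expected time to any fixed accuracy is finite, and it has a polynomial bound when an upper bound on the swarm size is available. This settles, for this model, the solvability of the range-only case absent from the taxonomy of \cite{survey}.

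\section*{Appendix A: Proof of the Oscillatory Estimate}
We prove Lemma~\ref{lem:osc}. As a function of $y=p_v$, the sum $\theta$ is a constant plus $\sum_la_l\|y-z_l\|$, where
\[
|a_1|-\sum_{l>1}|a_l|\ge g,\qquad\sum_l|a_l|\le10g.
\]
Use polar coordinates $(x,\varphi)$ about $z_1$. A ray that meets the disk does so in an interval $x_1\le x\le x_2$.

Along the ray, $\|y-z_1\|=x$, and every other distance is convex with slope in $[-1,1]$. Thus the radial derivative $\theta'$ has constant sign, modulus at least $g$, and total variation at most $20g$. Hence $1/\theta'$ has supremum and total variation $O(1/g)$. The function $b$ has modulus at most $1$ and total variation at most $\pi$ along a line. Stieltjes integration by parts gives
\[
\int_{x_1}^{x_2}xb\,e^{\ii\theta}\,dx
=\int_{x_1}^{x_2}\frac{xb}{\ii\theta'}\,d(e^{\ii\theta})
=O(x_2/g).
\]
The integral of $x_2$ over $\varphi$ is at most the length of the arc through which the rays leave the disk, and so at most $2\pi r$. Integrating over $\varphi$ and dividing by $\pi r^2$ proves the lemma.

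\section*{Appendix B: Full Derivation of the Slow-Variation Bounds}
\subsection*{One admissible step}
Consider an admissible step from a configuration whose actual graph is $G$. For $j\in N_i$, put $x=(1-d_{ij})/(1-d_i^{\max})\ge1$. Lemma~\ref{lem:scales}(c) and \eqref{eq:h} give $\delta_j\le16x^2\delta_i$.

As a function of $z=p_i-p_j$, the tension is $F_{ij}=2z/(1-\|z\|)^3$. Its derivative has norm at most $6/(1-\|z\|)^4$, and the margin at most halves during the step. Hence
\[
\|\Delta F_{ij}\|
=O\!\left(\frac{\delta_i+\delta_j}{(1-d_{ij})^4}\right)
=O\!\left(\frac{\delta_i}{(1-d_i^{\max})^4}\right).
\]
Now $\ell_i/(1-d_i^{\max})^4=w_i'/2$ and $w_i'=\max_j\|F_{ij}\|$. Moreover, the derivative of $\log\ell$ with respect to $\log w'$ is $(1-2d)/(1+2d)$, which has modulus at most $1$. Therefore
\begin{equation}
\|\Delta F_{ij}\|=O(h_{\lambda_i}^{12})\,w_i',\qquad
|\Delta\lambda_i|=O(h_{\lambda_i}^{12}).\label{eq:onestep}
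\end{equation}
In particular, the swarm never collapses to one point in a single round, so all quantities stay well defined.

By the same derivative bound, the second-order Taylor remainder of $\Phi$ is
\begin{equation}
\sum_{\{i,j\}\in E}O\!\left(\frac{\delta_i^2+\delta_j^2}{(1-d_{ij})^4}\right)
=O\Bigl(n\sum_iw_ih_{\lambda_i}^{24}\Bigr).\label{eq:rem}
\end{equation}

\subsection*{A whole block}
We prove Lemma~\ref{lem:slow}. A block configuration is reached in at most $B+1$ steps of the kind just considered. By \eqref{eq:onestep}, each step changes $\lambda_i$ by less than $1/2$, and by $O(h^{12})$ if $\lambda_i\ge K/3$. Since $(B+1)h^{12}=O(h^6)$,
\begin{equation}
\lambda_i\le\max\{\lambda_i^\circ,K/2\}+1.\label{eq:cap}
\end{equation}
Lemma~\ref{lem:scales}(b) gives $\lambda_i^\circ\le K+1$. Hence $\lambda_i\le K+2$, or equivalently $\ell_i\ge\ell_*/4$.

A leading agent has $\lambda_i^\circ\ge K-30\log_2K\ge K/2$. Accumulating \eqref{eq:onestep} gives (b). For any other agent, \eqref{eq:cap} gives $\ell_i\ge h^{-3}\ell_*/2$.

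If $d_*\ge1/2$, edges trivially have length at most $2d_*$. Otherwise every agent has $\ell_i^\circ\le\ell_*$, is leading, and moves by $O(h^6\ell_*)$ in total. This completes (a).

By (a) and \eqref{eq:w}, $w_i\le16w_*(\ell_*/\ell_i)^2$. By \eqref{eq:h} and $\ell_i\ge\ell_*/4$, we have $h_{\lambda_i}^a=O(h^a(\ell_i/\ell_*)^{1/3})$. Thus
\[
w_ih_{\lambda_i}^a=O\bigl(h^aw_*(\ell_*/\ell_i)^{5/3}\bigr),
\]
which gives both bounds in (c).

Equation \eqref{eq:taylor} follows from (c) and \eqref{eq:rem}. Its first-order term has modulus at most
\[
\sum_inw_i'\delta_i=8n\sum_iw_ih_{\lambda_i}^{12}=O(n^2h^{12}w_*).
\]
Summing over at most $B+1$ steps gives (d).

\end{document}
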